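\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[round]{natbib}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ub}{\bar{u}}
\newcommand{\uh}{\hat{u}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Where and When Ruin Occurs under Optimal Reinsurance for Gerber-Shiu Functions with Heavy-Tailed Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the fate of an insurer who minimizes a Gerber-Shiu function by dynamic proportional reinsurance in the Cram\'er-Lundberg model. Premiums follow the expected value principle, full reinsurance has a net cost $b>0$ per unit time, and the penalty is bounded, bounded away from zero and convergent at infinity. For a class of claim distributions containing the regularly varying laws of index greater than one, the lognormal laws and the heavy-tailed Weibull laws, optimal reinsurance makes ruin certain. If the discount rate $\delta$ tends to zero and the initial capital to infinity, the surplus prior to ruin is asymptotic to $b/\delta$ throughout this class. For initial capital $O(1/\delta)$ we also locate the reserve during the lifetime. With Weibull claims it concentrates at $b/\delta$ if and only if the shape parameter is below $1/2$. With regularly varying claims it concentrates there as well, and with probability tending to one ruin occurs at the first claim above an explicit threshold.
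\end{abstract}

\section{Introduction and Preliminaries}

\subsection{Motivation}

An insurer who minimizes the ruin probability by dynamic reinsurance, as in \citet{S01}, survives by letting the reserve grow to infinity. For heavy-tailed claims, the behaviour of the minimal ruin probability and of the optimal retention at large capital is studied in \citet[Chapter 4]{S08} and, with investment, in \citet{S04}. Without control, \citet{AK96} describe the path that leads to ruin. Discounted ruin criteria are optimized by \citet{B95} in a diffusion model with investment and by \citet{LY20} for Parisian ruin.

\citet{PT19} minimize the discounted penalty functions of \citet{GS98} by reinsurance. They characterize the value function and point out that the insurer may seek \emph{smooth ruin}, running the reserve down to zero by buying reinsurance. For exponential claims they compute an asymptotically optimal retention, whereas their Pareto examples are numerical.

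Under discounting it already pays to postpone ruin, so the value function does not tell whether the company survives. We therefore ask what happens to an insurer who follows the optimal strategy, measured \emph{without} discounting. Is there ruin, when does it come, and from which level of the reserve? To our knowledge these questions have not been studied for this problem.

Let $b$ be the net cost of full reinsurance, $a$ the reinsurer's expected profit from it, both per unit time, and $\delta$ the discount rate. Under conditions (W) and (F) below we obtain the following answers.
\begin{itemize}
\item Ruin is certain for every $\delta>0$ (Theorem \ref{certain}).
\item If $\delta\to0$ and the initial capital tends to infinity, smooth ruin disappears and the surplus prior to ruin is asymptotic to $b/\delta$. Neither the shape of the tail nor the penalty enters this level (Theorem \ref{death}).
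\item If in addition the initial capital is $O(1/\delta)$, almost all of the expected lifetime is spent near $(1+s)b/\delta$. Here $s\in[0,\infty]$ is an explicit limit involving the hazard rate, which we assume to exist (Theorem \ref{life}).
\item In the same regime, and for regularly varying claims, the time of ruin \emph{equals} the time of the first claim larger than $a/\delta$ with probability tending to one (Theorem \ref{time}).
\end{itemize}

There is a simple heuristic for the level $b/\delta$. The intensity of ruin depends only on the ratio $u/x$ of retention to reserve, and the retention $b/a$ keeps the mean reserve constant. Raising it by a fraction $\eps$ for one unit of time adds $b\eps$ to the reserve. This lowers the ratio by the fraction $b\eps/x$ forever, with present value $b\eps/(\delta x)$. Cost and benefit agree at $x=b/\delta$, whatever the tail. This is the reasoning behind the modified golden rule of growth theory, see \citet{C65}.

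The difficulty in proving it is that the lifetime is much longer than the discounting horizon $1/\delta$. As in dissipativity proofs of deterministic turnpike theorems, see \citet{GKW16}, we subtract a test function from the value function. Concave transformations of the difference then control the undiscounted occupation measure, without any asymptotics for the derivative of the value function.

\subsection{The model}

Claims arrive at the times $T_i$ of a Poisson process with intensity $\lambda$. Their heights $Y_i$ are independent copies of $Y>0$, independent of the arrivals, with mean $\beta<\infty$ and a continuous, strictly positive tail $\Fb$. A strategy is a $[0,1]$-valued process $(u_t)$ which is previsible for the filtration of the claims. The safety loadings of cedent and reinsurer satisfy $0<\eta<\theta$. We put
\[
 a=\lambda\beta\theta,\qquad b=\lambda\beta(\theta-\eta),\qquad \ub=b/a,\qquad c(u)=(a+\lambda\beta)u-b .
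\]
The reserve
\[
 X_t=x_0+\int_0^t c(u_r)\,dr-\sum_{T_i\le t}u_{T_i}Y_i
\]
has mean drift $au_t-b$. With $\tau=\inf\{t:X_t\le0\}$, the value function is
\[
 V(x_0)=\inf_{(u_t)}\E\left[e^{-\delta\tau}w(X_{\tau-},|X_\tau|)\one_{\tau<\infty}\right].
\]
Ruin is called smooth if $\tau$ is not a claim time. We always assume
\begin{enumerate}
\item[(W)] $w$ is continuous, $0<\wl\le w\le\wu<\infty$, and $w(x,y)$ converges as $\min(x,y)\to\infty$.
\end{enumerate}
We normalize the limit to be $1$. From Section \ref{sec:test} on we also assume
\begin{enumerate}
\item[(F)] $\Fb(y)\sim e^{-Q(y)}$ with $Q(y)=\int_0^yq$, where $q$ is positive and continuous on $[0,\infty)$, regularly varying with index $\kappa-1$ for some $\kappa\in[0,1)$, and $yq(y)\to\alpha\in(1,\infty]$.
\end{enumerate}
By Karamata's representation, the case $\alpha<\infty$ consists of all tails that are regularly varying with index $-\alpha$, and then $\kappa=0$. Lognormal and heavy-tailed Weibull laws have $\alpha=\infty$. In that case $Q(y)/\log y\to\infty$, so all moments are finite. We write
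\[
 \alpha'=\frac{\alpha}{\alpha-1},\qquad e_\alpha(\xi)=(1+\xi/\alpha)^\alpha ,
\]
to be read as $1$ and $e^\xi$ if $\alpha=\infty$. We fix $\nu\in(\kappa,1)$ with $\alpha(1-\nu)>1$.

Since $q\to0$, the distribution is long-tailed. We use the uniform convergence theorem and Karamata's theorem, see \citet[Section 1.5]{BGT87}. They show that $Q$ is regularly varying with index $\kappa$ and that
\begin{equation}\label{kar}
 y\sup_{y'\ge y}q(y')\sim yq(y)=(\kappa+o(1))\,Q(y).
\end{equation}

\subsection{Properties of the value function}

The intensity of ruin, the penalty rate and the killed generator are
\begin{align*}
 k(x,u)&=\lambda\Pro(uY>x),\qquad g(x,u)=\lambda\E[w(x,uY-x);\,uY>x],\\
 \A^uW(x)&=c(u)W'(x)+\lambda\E[W(x-uY);\,uY<x]-\lambda W(x).
\end{align*}
Let $J_t$ be the indicator of smooth ruin by time $t$, and $\pi_t=\E J_t$. For continuous, piecewise $C^1$ functions $W$ on $[0,\infty)$, Dynkin's formula says that
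\[
 W(X_t)\one_{t<\tau}+W(0)J_t-\int_0^{t\wedge\tau}\A^{u_r}W(X_r)\,dr
\]
is a martingale. Kinks are harmless, because $c(u_r)=0$ for almost every time $r$ spent at a given level. We also use the dynamic programming principle, as in \citet{PT19}. It says that
\begin{equation}\label{bellman}
 M_t=e^{-\delta t}V(X_t)\one_{t<\tau}+e^{-\delta\tau}w(X_{\tau-},|X_\tau|)\one_{\tau\le t}
\end{equation}
is a submartingale for every strategy and a martingale for an optimal one.

Our main object is the occupation measure
\[
 \mu_T(B)=\E\int_0^{\tau\wedge T}\one_B(X_t,u_t)\,dt,\qquad \mu=\mu_\infty .
\]
The total mass of $\mu$ is $\E\tau$. By the compensation theorem,
\begin{equation}\label{comp}
 \int_Bk\,d\mu_T=\Pro\big(\text{a claim causes ruin by time $T$, and }(X_{\tau-},u_\tau)\in B\big).
\end{equation}
Define $u_1>0$ by $c(u_1)=-b/2$ and let $L\in(0,\infty]$. Before ruin, $X_t\wedge L$ is positive, jumps only downwards and has derivative $c(u_t)\one_{X_t<L}$ almost everywhere. Hence every strategy satisfies
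\begin{equation}\label{path}
 \tfrac b2\,\mu_T(x<L)\le x_0+(a+\lambda\beta)\,\mu_T(x<L,\ u>u_1).
\end{equation}

\begin{lemma}\label{basic}
$V$ is positive, strictly decreasing and Lipschitz continuous, and $V(x)\le\wu e^{-\delta x/b}$.
\end{lemma}

\begin{proof}
We argue as in \citet[Section 1.3]{PT19}. Full reinsurance gives the exponential bound and $V(x)\le e^{-\delta(x-y)/b}V(y)$ for $y<x$. No reinsurance gives $V(y)\le V(x)+\wu\lambda(x-y)/c(1)$.

For positivity take $T=8x_0/b$. If $\Pro(\tau\le T)<1/2$, then \eqref{path} with $L=\infty$ yields $\mu_T(u>u_1)\ge x_0/(a+\lambda\beta)$. Up to time $T$ we have $k\ge\lambda\Fb((x_0+c(1)T)/u_1)$ whenever $u>u_1$. So \eqref{comp} bounds $\Pro(\tau\le T)$ away from zero, uniformly in the strategy.
\end{proof}

Optimality of a strategy will be used only through the next lemma.

\begin{lemma}\label{key}
Let $W\ge0$ be bounded, Lipschitz and piecewise $C^1$ with $W(0)\le w(0,0)$, and put $D_W=\A^uW+g-\delta V$. For an optimal strategy and $T<\infty$ the following hold.
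\begin{enumerate}[(a)]
\item $\int D_W\,d\mu_T+(w(0,0)-W(0))\,\pi_T\le V(x_0)+\|W\|_\infty\Pro(\tau>T)$.
\item Suppose $W\le V$. Let $f$ be continuous, concave and nondecreasing on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $f(0)=0$. If $f'(V-W)$ is bounded on bounded sets, then $\int f'(V-W)D_W\,d\mu_T\le f(V(x_0))$.
\item If $\omega\ge0$ is continuous and nondecreasing on $[0,\infty)$, then
\[
 \int\omega\,(g-\delta V)\,d\mu_T\le\int_0^{V(x_0)}\omega(V^{-1}(v))\,dv .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_t=(V-W)(X_t)\one_{t<\tau}$. Take the martingale $\int_0^te^{\delta r}dM_r$, compensate the penalty for ruin by a claim, and subtract Dynkin's martingale. This shows that
\[
 Z_t+\int_0^{t\wedge\tau}D_W(X_r,u_r)\,dr+(w(0,0)-W(0))J_t
\]
is a martingale, bounded on $[0,T]$. Taking expectations gives (a).

In (b), $Z$ is nonnegative and absolutely continuous between its jumps. Concavity gives
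\[
 -f(Z_0)\le f(Z_T)-f(Z_0)\le\int_{(0,\tau\wedge T]}f'(Z_{t-})\,dZ_t .
\]
The integrand is previsible and nonnegative, and it is bounded since $X_t\le x_0+c(1)T$. So the martingale part has mean zero and the term with $J$ can be dropped. This proves (b). For (c), take $W=0$ and $f'=\omega\circ V^{-1}$, continued as a constant beyond $V(0+)$.
\end{proof}

\begin{remark}
We state the results for arbitrary optimal strategies, Markovian or not. They do not hinge on the infimum being attained. Suppose that at each integer time $j$ one restarts with an $\eps_j$-optimal strategy. The increasing part $A$ of the submartingale \eqref{bellman} then satisfies $\E[A_{j+1}-A_j]\le\eps_j$. Lemma \ref{key} holds with the extra term $\E\int_0^\tau e^{\delta t}\omega(X_{t-})\,dA_t$, where $\omega$ is the weight in question. The weights used below are at most $e^{\delta x/b}$ or, for small $\delta$, at most $e^{1/\delta}+1/h(x)$, with $h$ from Lemma \ref{test}. Since $X_t\le x_0+c(1)t$, sufficiently small $\eps_j=\eps_j(\delta,x_0)$ make the extra term less than $\delta$. All theorems then hold for these strategies too.
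\end{remark}

\section{Main Results}

From now on $X$, $\tau$ and $\mu$ belong to an optimal strategy.

\subsection{Ruin is certain}

\begin{theorem}\label{certain}
Assume (W) and that $e^{\eps y}\Fb(y)\to\infty$ for every $\eps>0$, which holds under (F). Then $\E\tau<\infty$ for all $\delta>0$ and $x_0>0$.
\end{theorem}

\begin{proof}
Let $\gamma=\delta/(2b)$ and $\omega(x)=e^{\gamma x}$. Lemma \ref{basic} gives $\omega(V^{-1}(v))\le(\wu/v)^{1/2}$. By the tail condition, $\omega g\ge c_0>0$ on $\{u>u_1\}$. Hence Lemma \ref{key}(c) yields, for every finite $L$,
\[
 c_0\,\mu_T(u>u_1)\le2\wu+\delta\wu\left(\mu_T(x<L)+e^{-\gamma L}\,\E[\tau\wedge T]\right).
\]
By \eqref{comp} we have $\mu_T(x<L,u>u_1)\le1/(\lambda\Fb(L/u_1))$, so \eqref{path} bounds $\mu_T(x<L)$ uniformly in $T$. Now insert the last display into \eqref{path} for the whole half line. If $L$ is large, the multiple of $\E[\tau\wedge T]$ on the right can be absorbed on the left. Thus $\E[\tau\wedge T]$ is bounded in $T$.
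\end{proof}

\subsection{A test function}\label{sec:test}

We next construct a reference retention $\uh$, its approximate ruin intensity $h$, and a function $\phi$ that is almost harmonic under $\uh$. A fourth function $n$ fixes the scale on which deviations from $\uh$ matter. None of them depends on $\delta$. Reserve and retention are measured in the coordinates
\[
 z=\frac{\delta x}{b},\qquad \xi=n(x)\,\frac{u-\uh(x)}{\ub}.
\]
For a function $C$ of $z$ we write $C_\delta(x)=C(\delta x/b)$.

\begin{lemma}\label{test}
There are positive $C^1$ functions $\phi,h,n,\uh$ on $[0,\infty)$, with $\phi$ and $h$ decreasing to zero, which have the following properties. Limits refer to $x\to\infty$, and $y=x/\ub$.
\begin{enumerate}[(a)]
\item We have $\uh\to\ub$, $h\sim k(x,\uh)$, $\phi\sim\alpha'xh/b$, $-x\phi'/\phi\to\alpha-1$, $n\sim yq(y)$ and $n'\to0$. The function $\hat s=n(\uh/\ub-1)$ vanishes if $\alpha<\infty$, and otherwise
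\[
 \hat s(x)\sim\frac{\lambda\E[Y^2]}{2a}\,yq(y)^2 .
\]
\item Both $k/h$ and $g/h$ equal $e_\alpha(\xi)+o(1)$, uniformly for bounded $\xi$. There is $c_1>0$ such that $k/h\ge\frac12e^{c_1\xi}$ for all $\xi\ge0$ and large $x$.
\item Let $C\ge0$ be smooth with $C$, $zC'$ and $z^2C''$ bounded. Uniformly in $\delta>0$ and $u\in[0,1]$,
\[
 \frac{\A^u(C_\delta\phi)}{h}\ge-\xi\Big(C(z)-\frac{zC'(z)}{\alpha-1}\Big)+o(1)(1+|\xi|).
\]
This holds with equality on sets where $\xi$ is bounded and $u\ge\ub/2$.
\item We have $\phi(0)<\wl$, and $\A^u\phi+g$ has a positive lower bound on $(0,L]\times[0,1]$ for each finite $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: construction for large $x$.} If $\alpha<\infty$, take
\[
 \uh=\ub,\qquad n=\alpha,\qquad h=\lambda e^{-Q(x/\ub)},\qquad \phi=\frac\alpha b\int_x^\infty h .
\]
Then (a) follows from Karamata's theorem.

If $\alpha=\infty$, choose $m\ge2$ with $(m+1)(1-\kappa)>1$ and put, for small $v\ge0$,
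\[
 \Lambda(v)=\lambda\sum_{j=2}^m\frac{\E[Y^j]}{j!}v^j,\qquad H(v)=\frac{b}{a-\Lambda(v)/v}.
\]
Then $H(0)=\ub$ and $H'(0)>0$. Consider the equation
\begin{equation}\label{ode}
 xv'=\frac{H(v)}{H'(v)}\Big(1-\frac{v}{q(x/H(v))}\Big).
\end{equation}
The function $\tilde q(x)=(1-\kappa)\int_x^\infty q(t/\ub)\,dt/t$ satisfies $\tilde q\sim q(y)$ and $x\tilde q'\to0$. In terms of $p=v/\tilde q$, equation \eqref{ode} reads
\[
 x\tilde q\,p'=\frac{H(0)}{H'(0)}(1-p)+o(1),\qquad\text{uniformly for }\tfrac12\le p\le2 .
\]
A Peano solution started from $p=1$ at a sufficiently large $x$ cannot leave this strip, so it extends to infinity. It tends to $1$ because $\int^\infty dx/(x\tilde q)=\infty$. Thus $v\sim q(y)$, and \eqref{ode} gives $xv'\to0$. Put
\[
 \uh=H(v),\qquad r=v/\uh,\qquad n=xr,\qquad h=\lambda e^{-Q(x/\uh)},\qquad\phi=xh/b .
\]
From \eqref{ode} and the definition of $H$ we get
\begin{equation}\label{rel}
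 h'=-rh,\qquad xr'\to0,\qquad(a\uh-b)r=\Lambda(\uh r).
\end{equation}
In particular $\hat s=x\Lambda(v)/b$, and (a) follows.

In both cases fix $\eps_1\in(0,\frac12)$ with $(1-2\eps_1)e_\alpha(\xi)>\xi$ for all $\xi$. This is possible because $e_\alpha(\xi)\ge1+\xi$ and $e_\alpha$ grows superlinearly. We use the above formulas on a sufficiently remote half line and extend $\phi$ to a decreasing $C^1$ function on $[0,\infty)$ with $\phi\le\eps_1\wl$.

\emph{Step 2: proof of (b).} Uniformly in $u>0$,
\[
 \frac kh\sim\exp\int_{x/u}^{x/\uh}q,\qquad \frac x\uh-\frac xu\sim\frac{\ub}{u}\,\frac{\xi}{q(y)} .
\]
For $\xi\ge0$ the integrand is at least a constant times $q(y)$, which gives the exponential bound. If $\alpha=\infty$ and $\xi$ is bounded, then $u\to\ub$ and the integral is $\xi+o(1)$. If $\alpha<\infty$, then $k/h\to(u/\ub)^\alpha=e_\alpha(\xi)$ uniformly on $[0,1]$.

By long-tailedness, the overshoot $uY-x$ given $uY>x$ tends to infinity in probability. So (W) gives $g\sim k$, uniformly for $u$ bounded away from zero. Small $u$ are covered by $g\le\wu k$.

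\emph{Step 3: proof of (c) for $C=1$.} Let $\ell=x/2$ if $\alpha<\infty$. Otherwise let $\ell=x^\epsilon$ with $0<\epsilon<\min(1-\kappa,\frac12)$. Split $\A^u=\B^u+\Rem^u$, where
\[
 \Rem^uW(x)=\lambda\E[W(x-uY);\ Y>\ell,\ uY<x].
\]
Since $\Rem^u\phi\ge0$, it suffices to show
\begin{align}
 \B^u\phi&=-h\,\big(\xi+o(1)(1+|\xi|)\big)&&\text{for all }u,\label{small}\\
 \Rem^u\phi&=o(h)&&\text{for bounded $\xi$ and }u\ge\ub/2.\label{large}
\end{align}

Let $\alpha<\infty$. On $\{Y\le\ell\}$ the quotient $(\phi(x-uY)-\phi(x))/|\phi'(x)|$ is $O(Y)$, and for fixed $Y$ it tends to $uY$. Also $\phi(x)\Fb(\ell)=o(h)$. Dominated convergence gives $\B^u\phi=(au-b)\phi'+o(h)$, which is \eqref{small}. For fixed $L$ and $u\ge\ub/2$,
\[
 \Rem^u\phi\le\lambda\phi(0)\Pro(x-L<uY<x)+\lambda\phi(L)\Fb(x/2)=o(h)+\phi(L)\,O(h).
\]
Letting $L\to\infty$ proves \eqref{large}.

Let $\alpha=\infty$. By \eqref{rel}, on $\{Y\le\ell\}$,
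\[
 \log\frac{\phi(x-uY)}{\phi(x)}=(r-1/x)\,uY+o(1)\,Y^2/x,
\]
and this tends to zero uniformly. Expand the exponential to order $m$. Since $r^{m+1}$ and all $\E[Y^j;Y>\ell]$ are $o(1/x)$, we obtain
\[
 \B^u\phi/\phi=-(au-b)(r-1/x)+\Lambda(ur)+o(1/x).
\]
By \eqref{rel}, the explicit part is $o(1/x)$ at $u=\uh$. Its derivative in $u$ is $-ar(1+o(1))$, uniformly on $[0,1]$. As $ar(u-\uh)\phi=\xi h$, this proves \eqref{small}.

For \eqref{large} recall that $u\to\ub$. If $\ell<Y\le x/(2u)$, then $x-uY\ge uY$, and \eqref{kar} gives
\[
 \frac{\phi(x-uY)}{\phi(x)}\le\exp\Big(uY\sup_{x'\ge uY}r(x')\Big)\le e^{\nu Q(Y)} .
\]
These claims contribute $\phi(x)\,O(e^{-(1-\nu)Q(\ell)})=o(h)$. The remaining ones contribute
\[
 \lambda\int_0^\infty|\phi'(t)|\;\Pro\big(0<x-uY<t\wedge\tfrac x2\big)\,dt .
\]
Divide the probability by $\Fb(x/u)$, which is $O(h)$. The quotient tends to zero for each $t$ by long-tailedness. With $t'=t\wedge\frac x2$, it is at most a constant times
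\[
 \exp\Big(\frac{t'}u\sup_{y'\ge t'/u}q(y')\Big)=O\big(e^{\nu Q(t/\ub)}\big).
\]
Since $|\phi'(t)|=\exp(-(1+o(1))Q(t/\ub))$ as $t\to\infty$, dominated convergence proves \eqref{large}.

\emph{Step 4: a shift, and proof of (d).} Let $x_*$ be large. As $\phi\le\eps_1\wl$ and $g\ge\wl k$, we have for all $x>0$
\[
 \A^u[\phi(\cdot+x_*)](x)+g(x,u)\ge\B^u\phi(x+x_*)+(1-\eps_1)g(x,u).
\]
For $u\le\ub/2$ the first term on the right is at least $h(x+x_*)/4$, by \eqref{small}.

For $u\ge\ub/2$ we have $g(x,u)\ge(1-\eps_1)k(x+x_*,u)$ for all $x>0$, once $x_*$ is large. Indeed, beyond a fixed level this follows from $g\sim k$. Below that level $g$ is bounded away from zero, while $k(x+x_*,u)\le\lambda\Fb(x_*)$. By \eqref{small}, (b) and the choice of $\eps_1$, the right side is then again at least a positive constant times $h(x+x_*)$.

We now shift the arguments of $\phi,h,n,\uh$ and $r$ by $x_*$. Then (d) holds. Property (a) is preserved by long-tailedness, and \eqref{rel} is preserved as well. Steps 2 and 3 apply to the shifted functions, with $r-1/(x+x_*)$ in place of $r-1/x$.

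\emph{Step 5: general $C$.} We have $0\le\Rem^u(C_\delta\phi)\le\|C\|_\infty\Rem^u\phi$. On $\{Y\le\ell\}$,
\[
 C_\delta(x-uY)-C_\delta(x)=-uYzC'(z)/x+O(Y^2/x^2)
\]
uniformly in $\delta$. On the same set $\phi(x-uY)/\phi(x)$ is bounded, and for fixed $Y$ it tends to one. Dominated convergence gives
\[
 \B^u(C_\delta\phi)=C(z)\,\B^u\phi+\frac\phi x\big((au-b)zC'(z)+o(1)\big).
\]
By (a), $(au-b)\phi/(xh)=\xi/(\alpha-1)+o(1)(1+|\xi|)$. This completes the proof of (c).
\end{proof}

\subsection{The surplus prior to ruin}

One may think of $h(x)/\delta$ as the cost of remaining at $x$ forever. The next lemma shows that the insurer can do strictly better unless $x$ is close to $b/\delta$.

\begin{lemma}\label{upper}
There is a constant $K$ with $V\le K\phi$ for all $\delta$. As $\delta\to0$, the following hold uniformly in $x>0$.
\begin{enumerate}[(a)]
\item We have $\delta V/h\le1+o(1)$. For each $\eps>0$ there is $\eps_0>0$ such that $\delta V/h\le1-\eps_0+o(1)$ on $\{|z-1|\ge\eps\}$.
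\item If $\alpha=\infty$, then $\delta V/h\le ze^{1-z}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use feedback strategies $u=\uh+\ub\,\xi(z)/n$, where $\xi(\cdot)$ is a bounded Borel function. If $\alpha<\infty$ we require $|\xi|\le\xi_0$ for a small $\xi_0>0$. If $\alpha=\infty$ there is no such restriction, and we put $\xi_0=1$. For large $x$ we then have $u\in[\ub/2,1]$ and $c(u)\ge c(\ub)/2>0$, so the controlled process is well defined there.

Suppose that a bounded $C^1$ function $W\ge0$ satisfies $W\ge V$ on $(0,x_1]$, and that $\A^uW+g\le\delta W$ on $(x_1,\infty)$ for such a feedback. Then $V\le W$ everywhere. To see this, run the feedback until the reserve is at most $x_1$, and combine Dynkin's formula with the submartingale property of \eqref{bellman}.

For $\xi\equiv\xi_0$, Lemma \ref{test} gives $\A^u\phi\le-\xi_0h/2$ and $g\le2e_\alpha(\xi_0)h$ beyond some $x_1$. So the comparison applies to $W=K\phi$ for a large $K$ independent of $\delta$.

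Call a smooth function $U$ a \emph{profile} if it is positive on $(0,\infty)$, constant near infinity, and equal to $K'z$ near zero with $K'\ge\alpha'K$. Put $C=U/(\alpha'z)$ and $W=C_\delta\phi$. By Lemma \ref{test}, as $x\to\infty$ and uniformly in $\delta$,
\[
 \frac{\A^uW+g-\delta W}{h}=S(z)+o(1),\qquad S=e_\alpha(\xi)-\xi\Big(\frac Uz-\frac{U'}{\alpha}\Big)-U .
\]
Suppose $\xi(\cdot)$ can be chosen with $\sup S<0$. Then $x_1$ can be taken independent of $\delta$, and $W\ge K\phi\ge V$ on $(0,x_1]$ for small $\delta$. Hence $V\le W$. Now $\delta W/h=U(z)(1+o(1))$ for large $x$, while $\delta V/h\to0$ for bounded $x$. Therefore
\begin{equation}\label{prof}
 \delta V/h\le U(z)+o(1)\qquad\text{uniformly in $x$, as }\delta\to0 .
\end{equation}

(a) Let $\eps<\frac12$. Take $\xi=\xi_1$ for $z\le1-\eps/2$, $\xi=-\xi_1$ for $z\ge1+\eps/2$, and $\xi=0$ in between. Since $e_\alpha'(0)=1$, a small $\xi_1\in(0,\xi_0]$ makes $e_\alpha(\xi)-1-\xi/z\le-c_2<0$ on the two outer intervals. Choose $z_0\in(0,\frac12)$ with
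\[
 \frac1{2\alpha'z_0}\ge\max\big(K,\ 2e_\alpha(\xi_1)/\xi_1\big).
\]
Let $\chi$ be smooth and $[0,1]$-valued, zero for $|z-1|\le\eps/2$ and one for $|z-1|\ge\eps$. On $[z_0,\infty)$ put
\[
 U=1+\eps'-2\eps_0\chi,\qquad0<\eps'\le\eps_0\le\tfrac14 .
\]
Complete $U$ to a profile that is concave on $[0,z_0]$.

On $(0,z_0]$ we have $U'\le U/z$ and $U/z\ge1/(2z_0)$, so $S\le-e_\alpha(\xi_1)$. On the middle interval $S=-\eps'$. Elsewhere $S\le-c_2+O(\eps_0)$. Fix $\eps_0$ so small that this bound is negative. Since $\eps'$ is arbitrary, \eqref{prof} gives (a).

(b) Take a profile with $U'(0)>e$ and $ze^{1-z}<U\le ze^{1-z}+\eps$ on $(0,\infty)$. Here $S=e^\xi-(\xi+z)U/z$. Choose $R>0$ with $e^{-R}\le U(\infty)/4$, and $L\ge2R$ such that $U$ is constant beyond $L$. On $(0,L]$ take $\xi=1-z$. Then $S=e^{1-z}-U/z$ is negative and bounded away from zero. Beyond $L$ take $\xi=-R$, so that $S\le-U(\infty)/4$. Now apply \eqref{prof}.
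\end{proof}

We can now prove the central statement.

\begin{theorem}\label{death}
Assume (W) and (F). Let $\delta\to0$ and let $x_0=x_0(\delta)\to\infty$ at any rate. Under optimal strategies the probability of smooth ruin tends to zero, and
\[
 \delta X_{\tau-}\to b,\qquad u_\tau\to b/a\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Fix $\eps\in(0,\frac12)$ and put $\N_\eps=\{|z-1|\le\eps,\ |\xi|\le\eps\}$. By Lemma \ref{test}(b) and (c) there is $c_3>0$ such that, for large $x$,
\[
 \A^u\phi+g\ge\begin{cases}(1-o(1))\,h&\text{if }|\xi|\le\eps,\\ h+c_3(h+k)&\text{if }|\xi|>\eps.\end{cases}
\]
For bounded $\xi$ this holds because $e_\alpha(\xi)-\xi\ge1$, with equality only at $0$. For large negative $\xi$ the term $-\xi h$ dominates. For large positive $\xi$ the term $g\ge\wl k\ge\frac12\wl e^{c_1\xi}h$ dominates.

Combine this with Lemma \ref{upper}(a) and, for bounded $x$, with Lemma \ref{test}(d) and $\delta V\le\delta\wu$. We find $c_4>0$ such that, as $\delta\to0$,
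\[
 D_\phi\ge c_4(h+k)\ \text{ outside }\N_\eps,\qquad D_\phi\ge-o(1)\,k\ \text{ on }\N_\eps .
\]
By Theorem \ref{certain} we may let $T\to\infty$ in Lemma \ref{key}(a). Since $\int k\,d\mu=1-\pi_\infty\le1$, this gives
\[
 c_4\int_{\N_\eps^c}(h+k)\,d\mu+(\wl-\phi(0))\,\pi_\infty\le K\phi(x_0)+o(1)\to0 .
\]
On $\N_\eps$ we have $k/h=1+O(\eps)+o(1)$, and $\eps$ is arbitrary. Hence
\begin{equation}\label{conc}
 \pi_\infty\to0,\qquad\int_{\N_\eps^c}(h+k)\,d\mu\to0,\qquad\int h\,d\mu\to1 .
\end{equation}
By \eqref{comp}, $(X_{\tau-},u_\tau)\in\N_\eps$ with probability tending to one. The theorem follows because $\uh\to\ub$ and $n\to\alpha>1$.
\end{proof}

\section{The Reserve during the Lifetime and the Time of Ruin}

The level from which the insurer is ruined need not be the level at which most of the time is spent, since the intensity of ruin varies strongly with the reserve. In this section we assume
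\begin{equation}\label{regime}
 \delta\to0,\qquad x_0\to\infty,\qquad x_0=O(1/\delta).
\end{equation}
We put $s=0$ if $\alpha<\infty$. If $\alpha=\infty$, we assume that
\begin{equation}\label{defs}
 s=\frac{\E[Y^2]}{2\theta\beta}\,\lim_{y\to\infty}yq(y)^2\in[0,\infty]
\end{equation}
exists. In both cases $\hat s(x)\to s$ by Lemma \ref{test}(a).

\begin{lemma}\label{wald}
For every $\eps>0$ we have $\mu(z<1-\eps)=o(\E\tau)$, and $\delta^p\,\E\tau\to\infty$ for every $p<\alpha$. Let $\chi\ge0$ be smooth, zero near $0$ and constant near infinity. Then, uniformly in $T<\infty$,
\[
 \int\chi(z)\,(\xi+\hat s)\,d\mu_T\ge-o(\E\tau).
\]
If $\chi$ has compact support, then $\int\chi(z)(\xi+\hat s)\,d\mu=o(\E\tau)$.
\end{lemma}

\begin{proof}
Put $h_\eps=h((1-\eps)b/\delta)$ for $\eps<\frac12$. As $h$ decreases, \eqref{conc} gives $h_\eps\,\E\tau\ge1-o(1)$ and $h_\eps\,\mu(z<1-\eps)\to0$. Since $x^ph(x)\to0$ for $p<\alpha$, the first two claims follow.

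Let $\psi(x)=b^{-1}\int_0^x\chi_\delta\,n$, and $\psi=0$ on the negative axis. Because $n'\to0$ and $n/x\to0$, we have $\|\psi''\|_\infty\to0$. Moreover
\[
 |\A^u\psi-(au-b)\psi'|\le\lambda\E\min\big(\|\psi''\|_\infty Y^2,\ 2\|\psi'\|_\infty Y\big)\to0 ,
\]
since either $\|\psi'\|_\infty$ is bounded ($\alpha<\infty$) or $\E[Y^2]<\infty$ ($\alpha=\infty$). By definition, $(au-b)\psi'=\chi(z)(\xi+\hat s)$.

For $x=O(1/\delta)$, the value $\psi(x)$ is $O(\delta^{-1})$ if $\alpha<\infty$ and $O(\delta^{-2})$ otherwise. So $\psi(x_0)=o(\E\tau)$, and $\|\psi\|_\infty=o(\E\tau)$ if $\chi$ has compact support. Dynkin's formula for $\psi\ge0$ gives both assertions.
\end{proof}

\begin{lemma}\label{tight}
If $s=0$, then $\mu(z\ge z_2)=o(\E\tau)$ for every $z_2>1$. If $0<s<\infty$, the same holds for some finite $z_2$.
\end{lemma}

\begin{proof}
Take any $z_1>1$ if $s=0$. Otherwise take $z_1>1$ with $z_1e^{1-z_1}<e^{-s}$. By Lemma \ref{upper} there is $c_5>0$ with $\delta V/h\le e^{-s}-c_5$ on $\{z\ge z_1\}$ for small $\delta$. Let $z_2>z_1$, and let $\chi$ be smooth and nondecreasing, zero up to $z_1$ and one beyond $z_2$.

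We apply Lemma \ref{key}(c) with $\omega=\chi_\delta/h$. To bound its right side, substitute $v=\wu e^{-t}$. Lemma \ref{basic} gives $V^{-1}(v)\le bt/\delta$. Also $\omega V\le1/\delta$ and $1/h(x)=O(\exp(x^\nu))$. So the right side is at most a constant times
\[
 \int_0^\infty\min\big(\delta^{-1},\ e^{(bt/\delta)^\nu-t}\big)\,dt=O\big(\delta^{-1/(1-\nu)}\big)=o(\E\tau).
\]
The last step uses Lemma \ref{wald} and $\alpha(1-\nu)>1$.

By Lemma \ref{test}(b) and the tangent to $e_\alpha$ at $-s$, we have
\[
 g/h\ge e^{-s}(1+\xi+\hat s)-o(1)
\]
on $\{z\ge z_1\}$, uniformly in $u$. Consequently, uniformly in $T$,
\[
 c_5\int\chi\,d\mu_T+e^{-s}\int\chi\,(\xi+\hat s)\,d\mu_T\le o(\E\tau).
\]
By Lemma \ref{wald}, the second term is at least $-o(\E\tau)$. Now let $T\to\infty$.
\end{proof}

For $s>0$ we need to know the optimal retention on the fine scale $\xi$ also away from $z=1$.

\begin{lemma}\label{fine}
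Let $\alpha=\infty$ and $I=[\frac14,L]$ with $L>1$. Then
\[
 \int_{z\in I}|\xi+z-1|\,d\mu=o(\E\tau).
\]
\end{lemma}

\begin{proof}
Let $\eps\in(0,\frac12)$. Choose a smooth positive function $C$ which is one near $0$ and constant near infinity, with $C<e^{1-z}$ on $[0,L+1]$ and $C=(1-\eps)e^{1-z}$ on $I$. Let $m_\delta$ be the value of $C_\delta\phi$ at $z=L+1$. Since $-x\phi'/\phi\to\infty$, the function $C_\delta\phi$ decreases for small $\delta$, and $m_\delta=o(\phi)$ uniformly on $\{z\in I\}$. Put
\[
 W=(C_\delta\phi-m_\delta)^+,\qquad G=\A^uW+g-\delta W .
\]

We claim that $G\ge0$ for small $\delta$. This is clear for $z>L+1$. For $z<L+1$ we use $\A^u1=-k\le0$ and Lemma \ref{test} to get
\begin{equation}\label{sub}
 G\ge\A^u(C_\delta\phi)+g-\delta C_\delta\phi\ge g-h\big((\xi+z)C(z)+o(1)(1+|\xi|)\big),
\end{equation}
where $o(1)$ refers to $x\to\infty$. On $[0,L+1]$ we have
\[
 \min_\xi\big(e^\xi-(\xi+z)C\big)=C\,(1-z-\log C)>0 .
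\]
With Lemma \ref{test}(b), this proves the claim beyond a level independent of $\delta$. Below that level $C_\delta=1$ for small $\delta$, and Lemma \ref{test}(d) applies. As $W(0)<\wl$, Dynkin's formula for an arbitrary strategy now shows that $W\le V$.

Apply Lemma \ref{key}(b) with $f(v)=\log(1+v/m_\delta)$. We have $D_W=G-\delta(V-W)$, and $\log(1/m_\delta)=o(1/\delta)=o(\delta\,\E\tau)$ by Lemma \ref{wald}. Thus
\[
 \int\frac{G}{V-W+m_\delta}\,d\mu\le\delta\,\E\tau+\log(1+\wu/m_\delta)\le2\delta\,\E\tau .
\]
On $\{z\in I\}$ we have $\delta C_\delta\phi/h=(1-\eps)ze^{1-z}+o(1)$. So Lemma \ref{upper}(b) shows that the denominator is at most $2\eps h/\delta$ there. Hence
\[
 \int_{z\in I}\frac Gh\,d\mu\le4\eps\,\E\tau .
\]

Write $\Delta=\xi+z-1$. For $z\in I$ and bounded $\Delta$, \eqref{sub} gives
\[
 G/h\ge e^{1-z}\big(e^\Delta-(1-\eps)(1+\Delta)\big)-o(1).
\]
For large $|\Delta|$, \eqref{sub} and Lemma \ref{test}(b) bound $G/h$ below by a fixed positive multiple of $|\Delta|$. So for each $\zeta>0$ there is $c_6=c_6(\zeta,L)>0$ with the following property: for all small $\eps$, and then all small $\delta$, we have $G/h\ge c_6|\Delta|$ on $\{z\in I,\ |\Delta|\ge\zeta\}$. It follows that
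\[
 \int_{z\in I}|\Delta|\,d\mu\le(\zeta+4\eps/c_6)\,\E\tau
\]
for small $\delta$. Let first $\eps$ and then $\zeta$ tend to zero.
\end{proof}

The three lemmas together locate the reserve.

\begin{theorem}\label{life}
Assume (W), (F) and \eqref{regime}. Put $s=0$ if $\alpha<\infty$, and otherwise assume that the limit \eqref{defs} exists. Under optimal strategies, every open neighbourhood $O$ of $1+s$ in $[0,\infty]$ satisfies
\[
 \frac1{\E\tau}\,\E\int_0^\tau\one_{\{\delta X_t/b\,\in\,O\}}\,dt\to1 .
\]
In particular, the expected lifetime concentrates at the level $b/\delta$ of Theorem \ref{death} if and only if $s=0$.
\end{theorem}

\begin{proof}
For $s=0$ combine Lemmas \ref{wald} and \ref{tight}. Let $s>0$, so that $\alpha=\infty$. For smooth $\chi\ge0$ with compact support in $(\frac14,\infty)$, Lemmas \ref{wald} and \ref{fine} give
\[
 \int\chi(z)\,\big(1+\hat s(x)-z\big)\,d\mu=o(\E\tau).
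\]
If the support lies strictly on one side of $1+s$, then for small $\delta$ the bracket has constant sign there and is bounded away from zero. So every compact subset of $(\frac14,\infty)\setminus\{1+s\}$ has mass $o(\E\tau)$. Small $z$ are covered by Lemma \ref{wald}. If $s<\infty$, large $z$ are covered by Lemma \ref{tight}.
\end{proof}

For regularly varying claims we can also identify the claim that causes ruin.

\begin{theorem}\label{time}
Assume (W) and \eqref{regime}, and let $\Fb$ be regularly varying with index $-\alpha<-1$. Let $\sigma$ be the arrival time of the first claim whose height before reinsurance exceeds $a/\delta$. Under optimal strategies,
\[
 \Pro(\tau=\sigma)\to1\qquad\text{and}\qquad\E\tau\sim\frac1{\lambda\Fb(a/\delta)} .
\]
In particular, $\lambda\Fb(a/\delta)\,\tau$ converges in law to the standard exponential distribution.
\end{theorem}

\begin{proof}
Put $\lambda_\delta=\lambda\Fb(a/\delta)$. On $\{|z-1|\le\eps\}$ we have $h/\lambda_\delta=1+O(\eps)+o(1)$. The integral of $h$ over this set tends to one by \eqref{conc}, and the mass of the set is asymptotic to $\E\tau$ by Theorem \ref{life}. Hence $\lambda_\delta\,\E\tau\to1$.

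The probability that a claim of height at most $a/\delta$ causes ruin is $\int(k-\lambda_\delta)^+d\mu$. On $\N_\eps$ the integrand is at most $(O(\eps)+o(1))k$, so \eqref{conc} shows that this probability tends to zero. Since $\pi_\infty\to0$, a claim larger than $a/\delta$ arrives at time $\tau$ with probability tending to one.

By optional stopping, the expected number of such claims in $[0,\tau]$ is $\lambda_\delta\,\E\tau$, which also tends to one. So the expected number in $[0,\tau)$ tends to zero, and $\Pro(\tau=\sigma)\to1$. Finally, $\sigma$ is exponential with rate $\lambda_\delta$.
\end{proof}

\section{Examples}

We take $\lambda=1$, $\eta=0.5$ and $\theta=0.7$ as in \citet{PT19}, so that $\ub=2/7$. Both of their penalties, $w_1=1$ and $w_2(x,y)=\min(10^{10},(x+0.5)(y+1)^2)$, satisfy (W). All limits refer to \eqref{regime}.

\subsection{Pareto Claims}

For $\Fb(y)=(1+y)^{-2}$ we have $a=0.7$ and $b=0.2$. The insurer operates with a reserve of about $0.2/\delta$. With probability tending to one, ruin comes with the first claim above $0.7/\delta$, and $\E\tau\sim0.49/\delta^2$. An insurer with the same initial capital who never buys reinsurance survives forever with probability tending to one.

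\subsection{Lognormal and Weibull Claims}

Lognormal claims have $s=0$, so both levels equal $b/\delta$. For $\Fb(y)=\exp(-y^\kappa)$ we have $yq(y)^2=\kappa^2y^{2\kappa-1}$. At $\kappa=1/2$ the first two moments are $2$ and $24$, which gives $s=3/(2\theta)$. Theorems \ref{death} and \ref{life} yield the following limits.
\begin{center}
\begin{tabular}{c|c|c}
 shape & $\delta X_t/b$ during the lifetime & $\delta X_{\tau-}/b$\\ \hline
 $0<\kappa<1/2$ & $1$ & $1$\\
 $\kappa=1/2$ & $1+3/(2\theta)=22/7$ & $1$\\
 $1/2<\kappa<1$ & $\infty$ & $1$
\end{tabular}
\end{center}
For $\kappa\ge1/2$ the insurer thus spends almost all of the expected lifetime well above $b/\delta$, and is nevertheless ruined from that level. The threshold $1/2$ is familiar from square-root insensitivity in queueing theory, see \citet{AKS99}. Over the horizon $1/\delta$, ordinary claims move the reserve by an amount of order $\delta^{-1/2}$. Such a move leaves the tail at a level of order $1/\delta$ asymptotically unchanged exactly when $\kappa<1/2$.

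\subsection{A Note on the Scope of the Results}

We have not derived rates of convergence, so the limits need not be accurate at a given moderate value of $\delta$. In particular, they are compatible with the smooth ruin that \citet{PT19} observe numerically for $w_2$ at a fixed discount rate. For $s=\infty$, Theorem \ref{life} shows that the typical reserve is of larger order than $1/\delta$, but does not determine that order. Unbounded penalties are not covered.

\end{document}
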